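# Teaching Humans When to Defer: Optimal Guarantees Beyond 1 − 1/e

Claude

*Autonomous unpublished manuscript*

## Abstract

A person who works with an automated agent can learn when to rely on it from a few examples, each of which they generalize to a surrounding ball. Mozannar, Satyanarayan and Sontag showed that if no ball mixes points with different optimal actions, greedy selection attains a $1-1/e$ fraction of the best possible reduction in loss. In this work, we show that the shortfall is governed by the outer parts of the balls. If a fraction $\beta$ of the optimal gain lies outside the cores of the balls, we attain the ratio $1-\beta e^{-\beta}$ in polynomial time. This equals the earlier ratio at $\beta=1$, exceeds it for every $\beta<1$, and reaches $1$ at $\beta=0$. We prove that it is optimal for every $\beta$ unless P = NP, even for the Gaussian kernel. In bounded dimension the guarantee persists, up to an arbitrarily small error, when the cores omit only a thin outer shell. We also treat inconsistent balls, for which our bound holds with an additive term and no guarantee of the original form is possible.

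## 1 Introduction

In AI-assisted decision making, a human must choose on each input between their own answer and that of a model. Mozannar, Satyanarayan and Sontag [MSS22] proposed to prepare the human for this choice with a short sequence of lessons. A lesson consists of an example and a radius, and the human applies the action that is best for the example throughout the corresponding ball. The teacher looks for $m$ lessons that minimize the resulting loss $L$.

Their main theorem concerns consistent lessons, whose balls contain only points with the same optimal action. It states that the greedy teaching set $D$ and the optimal set $D^*$ satisfy

$$L(D)\le \left(1-\tfrac1e\right)L(D^*)+\tfrac1e\,L(\emptyset).\tag{1}$$

This allows about 37% of the correctable loss to remain. Greedy selection can leave that much even when the human's mistakes form $m$ tiny, well separated clusters. The theorem also leaves open what happens with inconsistent lessons.

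We describe the setting in Sections 3 and 4, where we divide each ball into a *core* and a *rim*. In Section 5 we replace $1/e$ in (1) by $\beta e^{-\beta}$, where $\beta$ is the share of the gain of $D^*$ that lies outside its cores. We then prove that the whole curve is optimal. In particular, the worst-case constant in (1) cannot be improved, so any stronger guarantee must depend on the instance. We also determine how large the cores can be made, and we settle whether (1) extends to inconsistent lessons.

## 2 Related Work

The learner model and the bound (1) are from [MSS22]. Later work on onboarding learns regions and describes them in natural language [MLW+23]. We know of no earlier improvement of (1) for this model. Covering labeled data by balls is also studied in prototype selection [BT11] and nearest neighbor condensation, where [FM20] exploit slack in the distance to the nearest oppositely labeled point.

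Consistent teaching is a case of maximum coverage, for which $1-1/e$ is optimal [Fei98]. Better ratios are known for objectives with bounded curvature [SVW17] or a discrete concave part [SY17]. These are conditions on the entire objective, whereas $\beta$ describes only the solution we compare against. For instance, the curvature bound reverts to $1-1/e$ once a single useful lesson is covered by the others. Geometry yields approximation schemes for unweighted planar problems [CDRS18] and for small budgets [BKL12, BCM26]. Bhore, Chan and Manurangsi [BCM26] beat $1-1/e$ under linear shallow cell complexity, and list $1-1/e$ as the best ratio already for unit balls in $\mathbb R^3$.

The closest algorithms come from clustering. For balls of a common radius, one can match the optimal coverage after a constant dilation [CKMN01, CGK16]. Harris et al. [HLP+18] give both this kind of guarantee and a $1-1/e$ guarantee without dilation, which correspond to the endpoints $\beta=0$ and $\beta=1$. Our rounding uses the greedy clustering of [CS03, HLP+18], followed by pipage rounding [AS04]. What we add is the curve between the endpoints, for the varying radii of the teaching problem, and a matching lower bound. The lower bound builds on the partition systems of [Fei98].

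Finally, Harshaw et al. [HFWK19] maximize a submodular function minus a linear cost. The case $\beta=1$ of our bound for inconsistent lessons follows from their result and inequality (2) below. Boileau et al. [BHL+25] rule out constant ratios for covering desirable elements while avoiding undesirable ones. Proposition 3(a) shows that this obstruction survives voting and any consistency level below $1$.

## 3 Problem Setup

We follow [MSS22]. The teacher has examples $z_1,\dots,z_n$, which we identify with their indices. On example $j$ the human either predicts alone (action $0$) or defers to the AI (action $1$), at rational costs $c_j(0),c_j(1)\ge0$. Let $r_j$ be an optimal action and let $w_j=|c_j(0)-c_j(1)|$. We write $w(A)=\sum_{j\in A}w_j$ and assume that both actions occur among the $r_j$.

Before teaching, the human follows a prior rejector $g_0$. We call the elements of $E=\{j:g_0(j)\ne r_j\}$ the *errors*.

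**Lessons.** The human compares examples through a similarity kernel $K\ge0$. A *lesson* is a pair $\ell=(i,\gamma)$ with $\gamma=K(z_i,z_k)$ for some $k$. It recommends $r_i$ on the ball

$$B_\ell=\{j:K(z_i,z_j)>\gamma\}.$$

Given $\alpha\in[0,1]$, the lesson is *admissible* if at least $\alpha|B_\ell|$ points of its ball have optimal action $r_i$. It is *consistent* if all of them do. From now on, lessons are admissible. A *teaching set* consists of at most $m$ lessons with distinct centers. We write $\ell_i$ for the consistent lesson at $i$ with the largest ball.

## 4 Human Mental Model

**Assumption 1 (Rejector of [MSS22]).** After seeing a teaching set $D$, the human follows $g_0$ on points that lie in no ball of $D$. On any other point they take a $K$-weighted majority vote among the lessons whose balls contain it.

The loss $L(D)$ is the total cost of these actions. Ties may be broken by any fixed rule.

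**Gain and conflict.** For a lesson $\ell$ centered at $i$, define

$$G_\ell=\{j\in B_\ell\cap E:r_j=r_i\},\qquad \kappa_\ell=w(\{j\in B_\ell:r_j\neq r_i\}).$$

We say that $\ell$ *covers* the errors in $G_\ell$. The *gain* of $D$ is $G(D)=w(\bigcup_{\ell\in D}G_\ell)$ and its *conflict* is $C(D)=\sum_{\ell\in D}\kappa_\ell$. We check in Appendix A.1 that

$$L(\emptyset)-G(D)\ \le\ L(D)\ \le\ L(\emptyset)-G(D)+C(D).\tag{2}$$

For consistent lessons $C(D)=0$, so both inequalities are equalities.

**Cores and rims.** Suppose each lesson is assigned a *core* $I_\ell\subseteq G_\ell$, and put $I(D)=w(\bigcup_{\ell\in D}I_\ell)$. We say that $D$ has *rim fraction at most $\beta$* if

$$I(D)\ge(1-\beta)\,G(D).$$

Every teaching set has rim fraction at most $1$.

Our main choice of cores is geometric. Call $K$ a *metric kernel* if it is a strictly decreasing function of a given metric $d$ on the examples. The Gaussian kernel used in [MSS22] is one. Let

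$$\rho_i=\min\{d(i,k):r_k\ne r_i\},$$

which is the radius of $\ell_i$. For $0<\theta<1$, the *$\theta$-core* of a lesson centered at $i$ is

$$I_\ell=\{j\in G_\ell:d(i,j)<\theta\rho_i\}.$$

Our algorithm needs only one property of the cores. We call them *exchangeable* if, whenever $j\in I_\ell$, there is a lesson $\mathrm{sub}(\ell,j)$ that has conflict at most $\kappa_\ell$, covers $G_\ell$, and covers every core containing $j$.

**Proposition 1.** *The following cores are exchangeable.*

*(a) For a metric kernel, the $\theta$-cores with $\theta\le\sqrt5-2$.*

*(b) For an arbitrary kernel, $I_\ell=G_\ell$ if $\ell_j$ covers $G_\ell$ for every $j\in G_\ell$, and $I_\ell=\emptyset$ otherwise.*

## 5 Teaching a Student Learner

**Formulation.** Fix $\beta\in[0,1]$. We value core coverage and rim coverage at the respective rates

$$\lambda=1-\beta^2e^{-\beta},\qquad \mu=1-(1-\beta+\beta^2)e^{-\beta}.$$

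They satisfy $0\le\mu\le\lambda\le1$ and $(1-\beta)\lambda+\beta\mu=1-\beta e^{-\beta}$. With a variable $x_\ell\in[0,1]$ for each of the at most $n^2$ lessons, and $a_j,b_j\ge0$ for each error, consider the linear program

$$\begin{aligned}\max\quad&\sum_{j\in E}w_j(\lambda a_j+\mu b_j)-\sum_\ell\kappa_\ell x_\ell\\ \text{s.t.}\quad&\sum_\ell x_\ell\le m,\qquad a_j\le X_j:=\sum_{\ell:\,j\in I_\ell}x_\ell,\qquad a_j+b_j\le\min\Big\{1,\sum_{\ell:\,j\in G_\ell}x_\ell\Big\}.\end{aligned}\tag{3}$$

**Selection.** We round (3) using *slots*. A slot is a random experiment, independent of the other slots, that outputs one lesson or nothing.

> **Algorithm 1** (`CORE-SELECT`)
>
> 1. Solve (3).
> 2. Scan the errors with $X_j>0$ in nonincreasing order of $X_j$. Make $j$ a *leader* unless some core contains both $j$ and an earlier leader.
> 3. Give each leader $j$ a slot. For each $\ell$ with $j\in I_\ell$, it outputs $\mathrm{sub}(\ell,j)$ with probability $x_\ell/\max\{1,X_j\}$.
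> 4. Give each lesson $\ell$ a slot that outputs $\ell$ with probability equal to the part of $x_\ell$ not used in Step 3.
> 5. Round the slots deterministically to at most $m$ lessons by Lemma 2.

**Theoretical Guarantees.** Our main result is the following.

**Theorem 1.** *Let $\alpha,\beta\in[0,1]$ and let the cores be exchangeable. In polynomial time,* `CORE-SELECT` *returns a teaching set $D$ such that every teaching set $D^*$ of rim fraction at most $\beta$ satisfies*

$$L(D)\le L(\emptyset)-(1-\beta e^{-\beta})\,G(D^*)+C(D^*).\tag{4}$$

*In particular, when $\alpha=1$,*

$$L(D)\le(1-\beta e^{-\beta})\,L(D^*)+\beta e^{-\beta}\,L(\emptyset).\tag{5}$$

The proofs are collected in Appendix A. Appendix A.4 discusses numerical precision and shows that $\beta$ need not be known.

Since $\beta e^{-\beta}$ increases strictly from $0$ to $1/e$, the bound (5) contains (1) and improves it whenever $\beta<1$. The ratio $1-1/e\approx0.632$ becomes about $0.805$ at $\beta=1/4$ and $0.910$ at $\beta=1/10$. A different algorithm is needed for this, because greedy selection can remain at $1-1/e$ even when $\beta=0$ (Appendix A.3). The next theorem shows that no efficient algorithm improves on (5) at any $\beta$, however small the cores are.

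**Theorem 2.** *Fix $\theta\in(0,1)$, $\beta\in(0,1]$ and $\varepsilon>0$. For $\alpha=1$, the Gaussian kernel, $\theta$-cores and $0$–$1$ costs, it is NP-hard to distinguish between these cases:*

- *Some teaching set of rim fraction at most $\beta$ has loss $0$.*
- *Every teaching set has loss at least $(\beta e^{-\beta}-\varepsilon)L(\emptyset)$.*

**Larger cores.** Increasing $\theta$ can only decrease the rim fraction of a teaching set, so we would like $\theta$ to be as large as possible. Recall that a metric has doubling constant $N_0$ if every ball is covered by $N_0$ balls of half its radius. Euclidean space of fixed dimension has a bounded doubling constant. Let $\Delta=L(\emptyset)-\min_D L(D)$.

**Theorem 3.** *Consider a metric kernel with $\theta$-cores, for fixed $\theta$, and any $\alpha$. In polynomial time one can find a teaching set $D$ with the following guarantee against every $D^*$ of rim fraction at most $\beta$.*

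*(a) If $\theta<1/3$, then (4) holds with $\beta$ replaced by $1-(1-\beta)/J$, for an integer $J$ depending only on $\theta$.*

*(b) If $\theta\le1/3$, then $L(D)\le L(\emptyset)-(1-\beta)G(D^*)$.*

*(c) If $\theta<1$ is arbitrary, and $\varepsilon>0$ and the doubling constant are fixed, then a randomized algorithm achieves*

$$\mathbb E\,L(D)\le L(\emptyset)-(1-\beta e^{-\beta})G(D^*)+C(D^*)+\varepsilon\Delta.$$

Thus, for consistent teaching in fixed dimension, $\beta$ need only count the gain in the outermost one percent of each radius $\rho_i$. In general metrics, part (a) beats $1-1/e$ for every $\beta<1$, and its threshold $1/3$ is sharp.

**Proposition 2.** *Fix $\theta>1/3$ and $\varepsilon>0$. For metric kernels and $\alpha=1$, it is NP-hard to achieve $L(D)\le(1/e-\varepsilon)L(\emptyset)$, even when some teaching set of rim fraction $0$ has loss $0$.*

**Inconsistent lessons.** It is noted in [MSS22] that (1) might fail when $\alpha<1$. It fails for every efficient algorithm, which is why (4) is stated in terms of gain and conflict.

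**Proposition 3.** *Fix $\alpha<1$ and $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm guarantees either of the following for all $D^*$, even for the Gaussian kernel:*

*(a) $L(D)\le\varepsilon L(D^*)+(1-\varepsilon)L(\emptyset)$;*

*(b) $L(D)\le L(\emptyset)-(1-1/e)G(D^*)+(1-\varepsilon)C(D^*)$.*

## 6 Discussion

For consistent teaching in general metrics, the best polynomial-time ratio is $1-\beta e^{-\beta}$ when $\theta\le\sqrt5-2$ and $1-1/e$ when $\theta>1/3$, assuming P ≠ NP. We have not determined it between these values of $\theta$. There, Theorems 2 and 3(b) place it between $1-\beta$ and $1-\beta e^{-\beta}$, which differ by at most $\beta^2$.

Like (1), our guarantees concern the teacher's sample and a human who learns the radii exactly. We report no experiments, and the rim fractions of real embeddings remain to be measured. The exponent of the running time in Theorem 3(c) grows quickly with the fixed parameters.

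## A Theoretical Results and Proofs

### A.1 Further Derivations

Up to an additive constant, $L(D)$ is the weight of the points $j$ at which the human does not choose $r_j$. An error can be repaired only if some lesson covers it, which gives the first inequality in (2). A point with the wrong action either lies in a ball recommending that action, or is an error lying in no ball. This gives the second inequality.

Write $V=G-C$. This is also defined for lists of lessons with repeated centers. Keeping only one largest ball at each center preserves $G$ and does not increase $C$. Hence any list $D$ of at most $m$ lessons yields a teaching set of loss at most $L(\emptyset)-V(D)$.

The next lemma is the source of the curve $\beta e^{-\beta}$.

**Lemma 1.** *Let $a,b\ge0$ with $a+b\le1$. Suppose independent events have probabilities summing to at least $a+b$, and one of them has probability $p\ge a$. Then at least one event occurs with probability at least $\lambda a+\mu b$.*

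*Proof.* The function $(1-p)e^p$ decreases on $[0,1]$. So the probability that no event occurs is at most

$$(1-p)e^{-(a+b-p)}\le(1-a)e^{-b}.$$

It remains to prove that $1-(1-a)e^{-b}\ge\lambda a+\mu b$.

If $a+b=1$, the left side is $1-be^{-b}$, which is convex on $[0,1]$. Its tangent at $b=\beta$ is $\lambda(1-b)+\mu b$, so the inequality holds.

Any other pair has the form $(ta,tb)$ with $a+b=1$ and $t\in[0,1]$. The function $(1-ta)e^{-tb}$ is convex in $t$, as a product of nonnegative, nonincreasing convex functions. Thus $1-(1-ta)e^{-tb}$ is concave and vanishes at $t=0$. It is therefore at least $t(\lambda a+\mu b)$. ∎

**Lemma 2.** *Suppose a collection of slots outputs at most $m$ lessons in expectation, and let $\Phi$ be the expected value of $V$ on its output. In polynomial time one can find a list $D$ of at most $m$ lessons with $V(D)\ge\Phi$.*

*Proof.* Let $p_{s,j}$ be the probability that slot $s$ covers $j$, and let $\bar\kappa_s$ be its expected conflict. Then

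$$\Phi=\sum_{j\in E}w_j\Big(1-\prod_s(1-p_{s,j})\Big)-\sum_s\bar\kappa_s.$$

Let $y_s$ be the probability that slot $s$ outputs a lesson. Since $\Phi$ is affine in the distribution of each slot, we can, one slot at a time, move all of $y_s$ to a single lesson without decreasing $\Phi$. Add slots with dummy lessons of zero gain and conflict so that $\sum_sy_s=m$.

We now apply pipage rounding [AS04]. The function $\Phi$ is multilinear in $y$ with nonpositive mixed second derivatives. It is therefore convex along any line that raises one coordinate and lowers another equally. While $y$ is not integral it has two fractional coordinates, and we move along their line to the better endpoint in the unit cube. Each move preserves $\sum_s y_s$, does not decrease $\Phi$, and makes another coordinate integral. ∎

### A.2 Proofs

For a metric kernel, the triangle inequality gives

$$|\rho_i-\rho_j|\le d(i,j)\qquad\text{whenever }r_i=r_j.\tag{6}$$

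For a lesson $\ell$ centered at $i$, let $\ell^+$ be whichever of $\ell$ and $\ell_i$ has the larger ball. It covers $G_\ell\cup G_{\ell_i}$ and has conflict $\kappa_\ell$.

**Proof of Proposition 1.** (a) Let $\ell,\ell'$ have centers $i,i'$, and let $j\in I_\ell\cap I_{\ell'}$ and $k\in I_{\ell'}$. These four points have the same optimal action, and $d(i,i')<\theta(\rho_i+\rho_{i'})$. By (6) and the triangle inequality,

$$\rho_{i'}<\frac{1+\theta}{1-\theta}\,\rho_i,\qquad d(i,k)<\theta\rho_i+2\theta\rho_{i'}.\tag{7}$$

Hence $d(i,k)<\frac{\theta(3+\theta)}{1-\theta}\rho_i\le\rho_i$, because $\theta^2+4\theta\le1$. So we may take $\mathrm{sub}(\ell,j)=\ell^+$.

(b) Take $\mathrm{sub}(\ell,j)=\ell_j$. It has no conflict. By definition it covers every core containing $j$, including $I_\ell=G_\ell$. ∎

**Proof of Theorem 1.**

*Value of the program.* Let $x$ be the indicator of $D^*$. Set $(a_j,b_j)=(1,0)$ on its cores, $(0,1)$ on the other errors it covers, and $(0,0)$ elsewhere. This is feasible for (3), with value

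$$\mu G(D^*)+(\lambda-\mu)I(D^*)-C(D^*)\ \ge\ (1-\beta e^{-\beta})G(D^*)-C(D^*).\tag{8}$$

*Budget and conflict.* Now let $(x,a,b)$ be optimal. No core contains two leaders, so Step 3 uses each $x_\ell$ at most once. Steps 3 and 4 therefore distribute exactly $x_\ell$ between $\ell$ and a substitute for it. The expected number of lessons is at most $m$, and the expected conflict is at most $\sum_\ell\kappa_\ell x_\ell$.

*Coverage.* Fix an error $k$. A substitute for $\ell$ covers $G_\ell$, so

$$\sum_sp_{s,k}\ge\sum_{\ell:\,k\in G_\ell}x_\ell\ge a_k+b_k.$$

If $a_k>0$, then $k$ shares a core with a leader $j$, possibly $k$ itself, such that $X_j\ge X_k$. By exchangeability, every lesson output by the slot of $j$ covers $k$. That slot thus covers $k$ with probability $\min\{1,X_j\}\ge a_k$. If $a_k=0$, every slot covers $k$ with probability at least $a_k$.

By Lemma 1, $k$ is covered with probability at least $\lambda a_k+\mu b_k$. So $\Phi$ is at least the optimum of (3). Lemma 2 and (8) give (4). When $\alpha=1$ we have $C(D^*)=0$ and $G(D^*)=L(\emptyset)-L(D^*)$, which gives (5). ∎

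**Proof of Theorem 3(a).** Put $R=(1-\theta)/(2\theta)>1$ and choose $J$ with $R^{J-1}\ge2$. Give a lesson centered at $i$ the level $\lfloor\log_R\rho_i\rfloor$. Fix a residue modulo $J$, keep the cores of lessons whose level has that residue, and make all other cores empty.

Suppose two kept cores meet, with centers $i$ and $i'$. By (7), $\rho_i$ and $\rho_{i'}$ differ by a factor less than $2$, so their levels are equal and $\rho_{i'}<R\rho_i$. The second part of (7) now gives $d(i,k)<\rho_i$. Hence the kept cores are exchangeable, with substitutes $\ell^+$.

For some residue, the union of the kept cores of $D^*$ has weight at least $I(D^*)/J$. Apply Theorem 1 with parameter $1-(1-\beta)/J$ to each residue and return the best result. ∎

**Proof of Theorem 3(b).** If $j$ and $k$ lie in a core with center $i$, then $d(j,k)<2\rho_i/3<\rho_j$ by (6). So $\ell_j$ covers every core containing $j$.

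Run Algorithm 1 with $(\lambda,\mu)=(1,0)$ and with $\ell_j$ in place of $\mathrm{sub}(\ell,j)$. The bounds on budget and conflict are unchanged. A leader's slot alone covers each error $k$ with probability at least $a_k$, so $\Phi$ is again at least the optimum of (3).

Replacing each lesson of $D^*$ by the largest consistent lesson at its center removes all conflict and shrinks no core. The optimum is therefore at least $I(D^*)\ge(1-\beta)G(D^*)$. ∎

**Proof of Theorem 3(c).** We replace leaders by blocks of a random partition, using shifting [HM85] and a standard decomposition of doubling metrics [GKL03].

*The partition.* Let $h=\ln\frac1{1-\theta}$. If $j$ lies in a core with center $i$, then $|\ln\rho_i-\ln\rho_j|\le h$ by (6). Draw $\xi$ uniformly from $[0,1)$ and classify points by the pair $(r_i,\lfloor\xi+(\varepsilon/h)\ln\rho_i\rfloor)$. This separates $i$ from $j$ with probability at most $\varepsilon$.

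Within a class, let $t$ be the smallest value of $\rho$, so that all values lie in $[t,te^{h/\varepsilon}]$. For a constant $\Gamma$, choose and order a maximal $\Gamma t$-separated subset of the class, called the net. Draw a radius uniformly from $[\Gamma t,2\Gamma t]$ and assign each point to the first net point within that radius. The resulting parts are the *blocks*.

This step separates $i$ and $j$ only if the radius falls between their distances to some net point. The number of net points within $2\Gamma t$ of $i$ or $j$ is bounded in terms of the doubling constant alone. The probability of separation is thus $O(e^{h/\varepsilon}/\Gamma)$, which is at most $\varepsilon$ for a suitable $\Gamma$.

Each block has diameter at most $4\Gamma t$. By the doubling property, its $(1-\theta)t/2$-separated subsets have size at most a constant $M\ge1$.

*The program.* Give each block a slot that may now output any set of at most $M$ lessons centered in the block. Also give each lesson an ordinary slot. Take all output probabilities as variables. There are polynomially many, and the probability $p_{s,j}$ that slot $s$ covers $j$ is linear in them.

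Maximize $\sum_jw_j(\lambda a_j+\mu b_j)$ minus the expected conflict. Require that the expected number of lessons be at most $m$, that $a_j,b_j\ge0$, and that

$$a_j\le p_{\mathrm{block}(j),j},\qquad a_j+b_j\le\min\Big\{1,\sum_sp_{s,j}\Big\}.$$

To bound the optimum, replace each $\ell\in D^*$ by $\ell^+$. Let each block output a maximal subfamily of these lessons whose centers lie in the block and are $(1-\theta)t/2$-separated. Output the remaining lessons through their ordinary slots.

Suppose $j$ lies in a core of $D^*$ whose center $i$ is in the same block as $j$. The block outputs a lesson with center $i'$ such that $d(i,i')\le(1-\theta)\rho_i/2$. Then

$$d(i',j)<\theta\rho_i+d(i,i')\le\rho_i-d(i,i')\le\rho_{i'},$$

so we may set $a_j=1$. Set $b_j=1$ on all other errors covered by $D^*$. In expectation over the partition, the optimum is at least the right side of (8) minus $2\varepsilon I(D^*)$. Moreover $I(D^*)\le\Delta$, since the largest consistent lessons at the centers of $D^*$ cover its cores.

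*Rounding.* Sample the slots to obtain a list $D'$ of $N$ lessons. By Lemma 1, $\mathbb E\,V(D')$ is at least the optimum. Each slot outputs at most $M$ lessons and $\mathbb EN\le m$, so $\operatorname{Var}N\le Mm$.

If $N\le m$, put $D=D'$. Otherwise let $D$ be a uniformly random sublist of length $m$, so that $\mathbb E[V(D)\mid D']\ge(m/N)V(D')$. Since always $V(D)\le\Delta$, in both cases

$$V(D')-\mathbb E[V(D)\mid D']\le\frac{(N-m)_+}{m}\,\Delta.$$

The right side has expectation at most $\sqrt{M/m}\,\Delta$, which is at most $\varepsilon\Delta$ if $m\ge M/\varepsilon^2$. For smaller $m$, exhaustive search finds an optimal teaching set, which satisfies the claim by (2). The total error is at most $3\varepsilon\Delta$, and we rescale $\varepsilon$. ∎

### A.3 Hardness results

We use two published results.

**Maximum coverage [Fei98].** For each $\eta>0$, it is NP-hard to distinguish set systems in which $m$ sets cover the universe from those in which any $m$ sets cover at most a $1-1/e+\eta$ fraction of it.

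**Label Cover [ALM+98, Raz98; see Fei98 for regularity].** For each $\eta>0$ there are finite alphabets $\Sigma',\Sigma$ for which the following is NP-hard. The input is a biregular bipartite graph on $(\mathcal U,\mathcal V)$ with a map $\pi_{uv}:\Sigma'\to\Sigma$ for each edge. A labeling $\sigma$ satisfies $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. One must distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies at most an $\eta$ fraction.

**A Euclidean construction.** Partition $n$ points into clusters, and take any graph whose edges join different clusters. Let $A$ be its adjacency matrix, and let $P_{ij}$ indicate that $i$ and $j$ share a cluster. For $0<\delta<1$, the matrix

$$P+\delta\,\mathrm{Id}+(\delta/n)A$$

is positive definite, so it is the Gram matrix of points in $\mathbb R^n$. Their squared distances are $2\delta$ within a cluster, $2+2\delta-2\delta/n$ along edges, and $2+2\delta$ otherwise. We specify instances by these squared distances, with rational $\delta\le\theta^2$.

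We always include one isolated point, in its own cluster, with optimal action $0$ and a correct prior. If all other points have optimal action $1$, then the ball of $\ell_i$ for each such $i$ consists of its cluster and its graph neighbors. The errors in its cluster lie in its $\theta$-core.

*Greedy selection at $\beta=0$.* Take $m$ clusters, each with $m+1$ errors. The $t$-th error has weight $\frac1m(1-\frac1m)^{t-1}$ for $t\le m$, and the last has weight $(1-\frac1m)^m$. Add $m$ non-errors in singleton clusters, joining the $t$-th of them to the $t$-th error of every cluster. One lesson per original cluster gives loss $0$ and rim fraction $0$. At step $t$, however, the $t$-th added point attains the maximum marginal gain $(1-\frac1m)^{t-1}$. If ties favor these points, greedy selection ends with loss $(1-\frac1m)^mL(\emptyset)$.

**Proof of Theorem 2.** By decreasing $\beta$ slightly, we may assume that $\beta=q'/q$ for integers $0<q'<q$. Take a Label Cover instance with a small constant $\eta$, and let $T$ be a large constant. In our instance, a satisfying labeling will determine both which clusters to cover by cores and how to cover the others by rims.

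*Construction.* Call a residue modulo $q$ *low* if it is one of $0,\dots,q'-1$. Create a cluster for every triple

$$(v,\omega,\mathbf u)\in\mathcal V\times\mathbb Z_q^{\Sigma}\times\mathcal U^T.$$

Adding a common residue to all coordinates of $\omega$ groups the clusters into orbits of size $q$. Give each orbit $q-q'$ *seats*. A seat $s$ inherits the tuple $\mathbf u=(u_1(s),\dots,u_T(s))$ of its orbit. The budget $m$ is the number of seats, which is $1-\beta$ times the number of clusters.

A *port* of $v$ is a pair $(s,j)$ such that $u_j(s)$ is adjacent to $v$. The tuple of a uniform seat is uniform in $\mathcal U^T$. By regularity, all $v$ have equally many ports, and the following experiments give the same distribution of $(v,s,j)$:

- Choose a uniform $v$ and then a uniform port of $v$.
- Choose a uniform $(s,j)$ and then a uniform neighbor $v$ of $u_j(s)$.
- Choose a uniform edge $uv$ and then a uniform $(s,j)$ with $u_j(s)=u$.

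The cluster $(v,\omega,\mathbf u)$ contains one error for every map $\tau$ from $\Sigma$ to the ports of $v$. It also contains one non-error, called an *exemplar*, for each seat $s$ of its orbit and each $(\sigma_1,\dots,\sigma_T)\in(\Sigma')^T$. For each $j$ and each neighbor $v'$ of $u_j(s)$, this exemplar *offers* the label $\pi_{u_j(s)v'}(\sigma_j)$ at the port $(s,j)$ of $v'$.

Join an exemplar to the error $\tau$ of a different cluster $(v,\omega,\mathbf u)$ if, for some $k\in\Sigma$ with $\omega_k$ low, it offers $k$ at the port $\tau(k)$ of $v$. Give all these points optimal action $1$ and $0$–$1$ costs, and apply the Euclidean construction. The instance has polynomial size, and all the clusters $(v,\omega,\mathbf u)$ contain equally many errors.

*Completeness.* Let $\sigma$ satisfy every edge. In each orbit, exactly $q-q'$ clusters have $\omega_{\sigma(v)}$ not low. Match these clusters to the seats. In each, select the exemplar with the matched seat $s$ and the labels $\sigma(u_1(s)),\dots,\sigma(u_T(s))$, with its largest consistent ball. The cores contain a $1-\beta$ fraction of all errors.

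In any other cluster, $\omega_k$ is low for $k=\sigma(v)$. A selected exemplar offers this label at every port of $v$, and in particular at $\tau(k)$ for every error $\tau$. So all errors are covered, and the rim fraction is at most $\beta$.

*Soundness.* Suppose that every labeling satisfies at most an $\eta$ fraction of the edges. A lesson centered at an error covers no errors outside its cluster, so it may be replaced by an exemplar there. Enlarging or adding consistent lessons cannot reduce the gain. It therefore suffices to consider a list of exactly $m$ exemplars with their largest consistent balls.

Call a cluster *occupied* if it contains a selected exemplar. Let $n_s$ be the number of selected exemplars with seat $s$. For each $v$, define:

- $y_v$, the fraction of the clusters of $v$ that are unoccupied;
- $t_v$, the average of $n_s$ over the ports $(s,j)$ of $v$;
- $p_{v,k}$, the fraction of the ports of $v$ at which some selected exemplar offers $k$;
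- $p_v^*=\max_kp_{v,k}$.

Then $\sum_kp_{v,k}\le t_v$ and $\mathbb E_vt_v=\mathbb E_sn_s=1$.

*Step 1: no label is offered often.* Label each $v$ with a maximizer of $p_{v,k}$. To label $u$, choose a uniform $(s,j)$ with $u_j(s)=u$, then a uniform selected exemplar with seat $s$, and use its $j$-th label. If there is no such exemplar, label $u$ arbitrarily.

If the label of $v$ is offered at $(s,j)$ and $n_s\le\eta^{-1/2}$, then the edge $uv$ is satisfied with conditional probability at least $\sqrt\eta$. By Markov's inequality, $n_s>\eta^{-1/2}$ has probability at most $\sqrt\eta$. Thus $\eta\ge\sqrt\eta\,(\mathbb E_vp_v^*-\sqrt\eta)$, that is,

$$\mathbb E_vp_v^*\le\zeta:=2\sqrt\eta.\tag{9}$$

*Step 2: coverage of unoccupied clusters.* For a uniform $\tau$, the ports $\tau(k)$ are independent. The uncovered fraction of an unoccupied cluster $(v,\omega,\mathbf u)$ is therefore $\prod_{k:\,\omega_k\text{ low}}(1-p_{v,k})$. Put $\Lambda=\sum_{k:\,\omega_k\text{ low}}p_{v,k}$. Since $1-p\ge e^{-p}(1-p^2)$ on $[0,1]$, this product is at least

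$$e^{-\Lambda}(1-p_v^*\Lambda)\ge e^{-\Lambda}-p_v^*.$$

Over a uniform $\omega$, the variable $\Lambda$ has mean $\bar\Lambda_v\le\beta t_v$ and variance at most $\sum_kp_{v,k}^2\le p_v^*t_v$. Also $e^{-\Lambda}\ge e^{-\beta t_v}-|\Lambda-\bar\Lambda_v|$. By Cauchy–Schwarz and (9),

$$\mathbb E_{v,\omega}|\Lambda-\bar\Lambda_v|\le\mathbb E_v\sqrt{p_v^*t_v}\le\sqrt\zeta.$$

Summing over the unoccupied clusters, and bounding the error terms by their sums over all clusters, we obtain

$$\frac{L(D)}{L(\emptyset)}\ge\mathbb E_v\big[y_ve^{-\beta t_v}\big]-\zeta-\sqrt\zeta.\tag{10}$$

*Step 3: aiming the rims at unoccupied clusters does not help.* Let $fm$ clusters be occupied, where $0\le f\le1$. Then

$$y:=\mathbb E_vy_v=1-(1-\beta)f\ge\beta.$$

Let $\bar y(s)$ be the mean of $y_v$ over a uniform $j$ and a uniform neighbor $v$ of $u_j(s)$. For a uniform seat, this is an average of $T$ independent $[0,1]$-valued variables with mean $y$. Hence $\mathbb E_s|\bar y(s)-y|\le T^{-1/2}$.

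Mark one selected exemplar in each occupied cluster, and let $n_s'$ count the marked exemplars with seat $s$. A seat belongs to one orbit, so $n'_s\le q$, and $\mathbb E_sn_s'=f$. Using $\bar y(s)\le1$ for the unmarked exemplars gives

$$\mathbb E_v[y_vt_v]=\mathbb E_s[n_s\bar y(s)]\le fy+\frac q{\sqrt T}+(1-f).$$

Jensen's inequality with weights $y_v/y$, together with $\beta\le y$, now yields

$$\mathbb E_v\big[y_ve^{-\beta t_v}\big]\ge y\exp\Big(-\beta-\frac{\beta(1-f)(1-y)}y-\frac q{\sqrt T}\Big).$$

Since $1-y\le1-\beta$, we have

$$\ln\frac y\beta\ge1-\frac\beta y=\frac{(1-\beta)(1-f)}y\ge\frac{\beta(1-f)(1-y)}y.$$

Substituting into (10),

$$\frac{L(D)}{L(\emptyset)}\ge\beta e^{-\beta}e^{-q/\sqrt T}-\zeta-\sqrt\zeta.$$

This is at least $\beta e^{-\beta}-\varepsilon$ for large $T$ and small $\eta$. ∎

**Proof of Proposition 2.** We adapt the classical metric for $k$-supplier hardness [HS86]. Given a set system, create an error for each element and a non-error for each set, all with optimal action $1$. Add a non-error $o$ with optimal action $0$, and use $0$–$1$ costs.

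A set is at distance $1$ from its own elements, and at distance $3$ from the other elements and from $o$. All remaining distances are $2$. A triangle inequality could fail only for sides $1,1,3$. But two sides of length $1$ with a common endpoint end in two sets or in two elements, which are at distance $2$. So this is a metric.

Each set has $\rho=3$. Its largest consistent lesson covers exactly its elements, and they lie in its $\theta$-core because $3\theta>1$. Each element has $\rho=2$ and covers only itself. Thus a cover by $m$ sets gives loss $0$ and rim fraction $0$. On such an instance, a teaching set of loss at most $(1/e-\varepsilon)L(\emptyset)$ yields $m$ sets covering a $1-1/e+\varepsilon$ fraction of the universe. Finding these is NP-hard. ∎

**Proof of Proposition 3.** Take a set system on a universe $\Omega$, and let $N$ be a multiple of $10$ with $N\ge100m/\varepsilon$. Create $N$ errors for each element, so that there are $W=N|\Omega|$ errors in all. Add a non-error for each set $A$ and a collection $Z$ of further non-errors. All these points have optimal action $1$. For each $A$, also take a collection $H_A$ of non-errors with optimal action $0$, specified below. All costs are $0$–$1$.

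Join the point of $A$ to the copies of its elements, to $H_A$ and to $Z$. Apply the Euclidean construction with singleton clusters. Every nonempty ball is then a single point or a closed graph neighborhood. Choosing $|Z|\ge\frac\alpha{1-\alpha}\max_A|H_A|$ makes the neighborhood of every set admissible.

Given $D$, let $\mathcal F$ be the family of sets whose neighborhoods it uses. Any other ball of $D$ contains no error and no point of any $H_A$, except possibly its own center. Therefore

$$L(\emptyset)-L(D)\le N\Big|\bigcup_{A\in\mathcal F}A\Big|-\Big|\bigcup_{A\in\mathcal F}H_A\Big|+m.\tag{11}$$

Suppose that $m$ sets cover $\Omega$, and let $D^*$ consist of their neighborhoods. We show that either guarantee would let us cover a fraction of $\Omega$ exceeding $1-1/e$ by a constant, which is NP-hard.

(a) Let all $H_A$ be one common set of size $0.7W$. Then $L(\emptyset)-L(D^*)=0.3W$, and the guarantee gives $L(\emptyset)-L(D)\ge0.3\varepsilon W>m$. By (11), $\mathcal F$ is nonempty and covers more than $0.7|\Omega|$ elements.

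(b) Let the $H_A$ be disjoint, each of size $\lfloor W/(em)\rfloor$. Then $G(D^*)=W$ and $C(D^*)\le W/e$. Suppose $\mathcal F$ has $tm$ sets and covers a fraction $f$ of $\Omega$. The guarantee and (11) give

$$1-f\le\frac{2-t-\varepsilon}e+\frac{2m}W.$$

Add $(1-t)m$ sets greedily. Since a cover by $m$ sets exists, each addition multiplies the uncovered fraction by at most $1-1/m$. Using $(2-t)e^{-(1-t)}\le1$, the final uncovered fraction is at most

$$\frac1e-\frac\varepsilon{e^2}+\frac{2m}W\le\frac1e-\frac\varepsilon{10}.\qquad∎$$

### A.4 Implementation of the Selection Algorithm

Theorem 1 treats $e^{-\beta}$ as exact. In finite precision, round it up to $k$ binary digits in the definitions of $\lambda$ and $\mu$. Both rates can only decrease, so Lemma 1 still holds, and we still have $0\le\mu\le\lambda$. The coefficient $\beta e^{-\beta}$ grows by at most $2^{-k}$, and the running time is polynomial in $k$ and the input size.

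If $\beta$ is unknown, run Algorithm 1 for $\beta=0,1/k,\dots,1$ and return the teaching set with the smallest loss. The function $\beta e^{-\beta}$ is increasing and $1$-Lipschitz on $[0,1]$. The output therefore satisfies (4) for all $D^*$ simultaneously, with $\beta e^{-\beta}$ replaced by $\min\{1/e,\ \beta^*e^{-\beta^*}+1/k\}$, where $\beta^*$ is the rim fraction of $D^*$.
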